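# A Short Proof of the Error Bound for β-PI in Infinite-Horizon DEC-POMDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The β-**PI** algorithm of Dibangoye, Mouaddib and Chaib-draa plans in discounted DEC-POMDPs with a backup that may lose up to β in value. Their main theorem bounds the error of the returned policy by $\varepsilon/2+\beta/(1-\gamma)$. We prove this bound by one exchange: keep the first action of an arbitrary policy, and hand the rest over to the current policy graph. No contraction property, fixed-point theorem or optimality equation is needed. We also prove termination, which the original proof assumes, and calculate pruning thresholds that keep the loss of a backup below β. This calculation cannot be skipped: if β itself is the threshold of every pruning test, the bound is false.

## 1. INTRODUCTION

Decentralized partially observable Markov decision processes (DEC-POMDPs) describe teams whose members share a reward but act on private observations. Exact dynamic programming generates too many policies to store, so practical methods discard some of them. One then wants to know how much value has been lost.

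Dibangoye, Mouaddib and Chaib-draa [5] answer this question for a policy-iteration scheme, β-**PI**. Their Theorem 1 states that its output is within $\varepsilon/2+\beta/(1-\gamma)$ of optimal from every initial history. The proof argues that the pruned backup is a contraction and treats the returned graph as its fixed point. It then uses the optimality equation for the exact backup and combines two norm estimates.

In this paper, we obtain the same bound from a single chain of inequalities. It covers any number of agents, any initial graph, and any backup whose error is at most β. Beyond the definition of the algorithm, it uses only the fact that a policy earns its first reward plus the discounted value of its continuation.

One point about the statement must be made at the outset. In [5], β is introduced as the error allowed in one backup, and the proof of Theorem 1 uses it in that sense. This is the theorem we prove. However, the pruning routine of [5] also uses β as the threshold of each dominance test. **With that unscaled threshold the bound is false** (Section 5.1). Lemma 1 supplies the conversion factor between the two quantities. We also examine the companion bound for the heuristic algorithm **H-PI**, which does not hold in its stated generality, and derive a corrected version.

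## 2. BACKGROUND AND RELATED WORK

We first fix notation and then describe the closest earlier arguments.

### 2.1 The DEC-POMDP Model

There are $n$ agents and a finite state set $S$. Agent $i$ has finite sets $A^i$ of actions and $\Omega^i$ of observations, with products $A$ and $\Omega$. Joint action $a$ in state $s$ earns $R(s,a)$, leads to $s'$ with probability $P(s'|s,a)$, and then produces $\omega$ with probability $O(\omega|a,s')$. The discount factor is $\gamma\in(0,1)$, and $\|r\|=\max_{s,a}|R(s,a)|$. The superscript $-i$ refers to the agents other than $i$.

#### 2.1.1 Sufficient Statistic

A history $h^i$ lists the past actions and observations of agent $i$, and $h=(h^1,\dots,h^n)$. A *distribution* $\mu$ is a finitely supported probability distribution on pairs $(s,h)$. A distribution over histories, as used in [5], becomes one through $\mu(s,h)=\mu(h)p(s|h)$.

A *decision rule* $d$ gives each agent an action $d^i(h^i)$. It earns $R(\mu,d)=\sum_{s,h}\mu(s,h)R(s,d(h))$ and leads to the distribution $\mu d$ defined by

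$$(\mu d)\big(s',(h,d(h),\omega)\big)=\sum_s\mu(s,h)\,P(s'|s,d(h))\,O(\omega|d(h),s').$$

Fix a set $M$ of distributions that is closed under $\mu\mapsto\mu d$ for all $d$ and contains the distributions of the initial histories. The set of all distributions over histories is one choice; the set of reachable ones is another. Value functions are compared on $M$, and $\|\cdot\|$ denotes their supremum norm there.

#### 2.1.2 Optimization Criterion

A *local policy* $x^i$ maps finite sequences of agent $i$'s observations to actions. It consists of a first action and, for each $\omega^i$, a *continuation* $x^i[\omega^i]$, which is again a local policy. We identify a node of a deterministic policy graph with the local policy that starts there.

Let $v^x(s)$ be the expected discounted reward of $x=(x^1,\dots,x^n)$ from state $s$. The vector $v^x$ is called a *hyperplane*, and $|v^x(s)|\le\|r\|/(1-\gamma)$. If $x$ starts with joint action $a$, conditioning on the first step gives

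$$v^x(s)=R(s,a)+\gamma\sum_{\omega\in\Omega}v^{a,\omega,x[\omega]}(s),\tag{1}$$

where $v^{a,\omega,y}(s)=\sum_{s'}P(s'|s,a)O(\omega|a,s')v^y(s')$.

An *assignment* $\sigma$ gives each agent a local policy $\sigma^i(h^i)$ for each of its own histories. For a product $X=X^1\times\dots\times X^n$ of nonempty sets of local policies, put

$$v^\sigma(\mu)=\sum_{s,h}\mu(s,h)\,v^{\sigma(h)}(s),\qquad v_X(\mu)=\sup_{\sigma\text{ into }X}v^\sigma(\mu).\tag{2}$$

When $X$ is the node set of a policy graph, this is the value function of [5], and the supremum is attained. When $X$ contains all policies, it is the optimal value $v^*$. Randomized policies do no better, since they are averages of deterministic ones.

An assignment $\sigma$ splits into the decision rule $d$ of its first actions and the assignment $\sigma'$ of its continuations:

$$\sigma'^i(h^i,d^i(h^i),\omega^i)=\sigma^i(h^i)[\omega^i].$$

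Conversely, any pair $(d,\sigma')$ defines an assignment $\sigma$ in this way. Averaging (1) over $\mu$ gives

$$v^\sigma(\mu)=R(\mu,d)+\gamma\,v^{\sigma'}(\mu d).\tag{3}$$

### 2.2 Related Work

Bounding the error by the difference between successive value functions is classical for MDPs [9, 10]. Hansen [7] developed policy iteration over policy graphs for POMDPs. Bernstein et al. [2] extended it to DEC-POMDPs with exhaustive backups and value-preserving transformations.

Later work recasts a DEC-POMDP as an MDP over distributions [3], and bounds the effect of approximate states and action choices in the discounted case [4]. Apart from [5], the shortest route we know to the main theorem starts from this reduction. It establishes the optimality equation and the contraction property of the exact backup, and then applies the MDP residual argument. Our closing inequality is that classical one. The simplification is to reach it directly from (3), without the three preceding steps.

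Approximate pruning also has a history. Feng and Hansen [6] use it inside the POMDP backup, where the error grows with the number of observations. Amato, Carlin and Zilberstein [1] use it for DEC-POMDPs, and limit the number of approximate rounds because their losses accumulate. Our Lemma 1 combines these two observations with the substitution of mixtures used in [2] and in Lemma 1 of [5]. The density argument in Section 4 is due to Pineau, Gordon and Thrun [8]. None of the proofs below relies on a cited result.

## 3. THE NEAR-OPTIMAL ALGORITHM

Let $X_\tau$ be the node set of the finite joint-policy graph $\delta_\tau$, and write $v_\tau=v_{X_\tau}$. The *exhaustive backup* $X_\tau^+$ contains, for each agent $i$, all local policies whose continuations lie in $X^i_\tau$. Figure 1 states β-**PI** in this notation.

> 1. Choose $\beta\ge0$, $\varepsilon>0$ and $\delta_0$. Set $\kappa=\varepsilon(1-\gamma)/(2\gamma)$ and $\tau=0$.
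> 2. (*Evaluation*) Compute the hyperplanes of $\delta_\tau$.
> 3. (*Improvement*) Compute a product set $Y_\tau\subseteq X_\tau^+$ with error at most β, that is,
> $$v_{Y_\tau}\ge v_{X_\tau^+}-\beta.\tag{4}$$
> Merge it into an improved graph $\delta_{\tau+1}$, so that $v_{\tau+1}\ge v_{Y_\tau}$ and $v_{\tau+1}\ge v_\tau$.
> 4. Return $\delta_{\tau+1}$ if $\|v_{\tau+1}-v_\tau\|<\kappa$. If not, increment $\tau$ and go to step 2.

**Figure 1: The β-PI algorithm of [5].**

Adding the nodes of $Y_\tau$ to $\delta_\tau$ is a valid merge. One may also replace a node by another that is at least as good for all states and all nodes of the other agents. Indeed, once the links are redirected, the old hyperplanes satisfy (1) for the new graph with $\le$ in place of $=$. Iterating this inequality shows that no value has decreased.

### 3.1 Backup Operator

The backup of [5] avoids enumerating $X_\tau^+$. For each action $a^i$ and observation $\omega^i$, it keeps a list $L^i(a^i,\omega^i)$ of permitted continuations, initially all of $X^i_\tau$. An entry is called a *trio* $(a^i,\omega^i,x^i)$. The lists determine the set $Y\subseteq X_\tau^+$ of policies built from permitted trios, and $Y_\tau$ is this set when pruning ends.

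A trio $(a^i,\omega^i,x^i)$ is *$b$-dominated* by a probability distribution $p$ on other members of its list if

$$v^{a,\omega,(x^i,x^{-i})}(s)\le\sum_{y^i}p(y^i)\,v^{a,\omega,(y^i,x^{-i})}(s)+b\tag{5}$$

for all states $s$ and all permitted trios $(a^{-i},\omega^{-i},x^{-i})$ of the other agents. This is the form of the test used in the analysis of [5], where it is inequality (3).

A *pass* with threshold $b\ge0$ removes trios of one agent, each of them $b$-dominated by trios that survive the pass. Removing a single $b$-dominated trio is a pass. So is scanning all the lists of one agent and keeping a trio only if those already kept do not $b$-dominate it.

### 3.2 Theoretical Analysis

We first show how pruning achieves (4), and then prove the main theorem.

**LEMMA 1.** *A pass with threshold $b$ lowers $v_Y$ by at most $\gamma|\Omega|b$. Hence (4) holds whenever the thresholds of all passes sum to at most $\beta/(\gamma|\Omega|)$.*

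PROOF. Suppose agent $i$ makes the pass. Fix $\mu$ and take a best assignment into $Y$ before the pass. Wherever it uses a removed trio, redraw that continuation from the dominating distribution $p$. Every outcome is an assignment into the new $Y$.

For fixed $(s,h)$, the reward in (1) is unchanged. Each of the $|\Omega|$ remaining terms involves one continuation of agent $i$, so by (5) it falls by at most $b$ in expectation. The expected loss at $\mu$ is thus at most $\gamma|\Omega|b$, and some outcome loses no more. Since $Y=X_\tau^+$ initially, adding the losses gives the second claim. □

For example, each agent may make one pass with threshold $\beta/(n\gamma|\Omega|)$, followed by any amount of exact elimination.

**THEOREM 1.** *β-**PI** stops after finitely many iterations. At every $\mu\in M$, and in particular at every initial history, the returned graph satisfies*

$$0\le v^*(\mu)-v_{\tau+1}(\mu)\le\frac{\varepsilon}{2}+\frac{\beta}{1-\gamma}.$$

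PROOF. *Error bound.* By definition $v_{\tau+1}\le v^*$. Let $e=\|v^*-v_{\tau+1}\|$, which is finite. The stopping test gives $v^*\le v_\tau+e+\kappa$ on $M$.

Take any $\mu\in M$ and any assignment $\sigma=(d,\sigma')$. Keep $d$, and exchange $\sigma'$ for a best assignment into $X_\tau$ at $\mu d$. The result is an assignment into $X_\tau^+$, and by (3) its value is $R(\mu,d)+\gamma v_\tau(\mu d)$. Therefore

$$\begin{aligned}
v^\sigma(\mu)&\le R(\mu,d)+\gamma v^*(\mu d)&&\text{by (3)}\\
&\le R(\mu,d)+\gamma v_\tau(\mu d)+\gamma(e+\kappa)&&\text{since }\mu d\in M\\
&\le v_{X_\tau^+}(\mu)+\gamma(e+\kappa)&&\text{by the exchange}\\
&\le v_{\tau+1}(\mu)+\beta+\gamma(e+\kappa)&&\text{by step 3.}
\end{aligned}$$

Taking suprema over $\sigma$ and $\mu$ yields $e\le\beta+\gamma(e+\kappa)$. Hence $e\le(\gamma\kappa+\beta)/(1-\gamma)=\varepsilon/2+\beta/(1-\gamma)$.

*Termination.* Suppose the algorithm never stops. Choose $T$ with $\eta:=2\gamma^T\|r\|/(1-\gamma)<\kappa$, and truncate every node to its first $T$ steps. There are finitely many sets of $T$-step policies, so $X_\tau$ and $X_{\tau'}$ have the same truncation for some $\tau<\tau'$. Every assignment into $X_{\tau'}$ then agrees for $T$ steps with one into $X_\tau$. Thus $v_\tau\le v_{\tau+1}\le v_{\tau'}\le v_\tau+\eta$, so the test succeeded at iteration $\tau$, a contradiction. □

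The error bound uses step 3 only at the last iteration, and it does not use $v_{\tau+1}\ge v_\tau$. It therefore remains valid if old nodes unreachable from $Y_\tau$ are discarded. It also remains valid if the stopping test is applied to $v_{Y_\tau}$ before the merge: write $v_{Y_\tau}$ for $v_{\tau+1}$ in that part of the proof. In the degenerate case $\gamma=0$, the same chain gives $e\le\beta$ after one iteration, with no test.

## 4. ERROR-BOUNDED ALGORITHMS

Theorem 1 does not depend on how (4) is achieved. To analyze another backup, it is enough to bound its loss in one step.

### 4.1 Heuristic PI Algorithm

**H-PI** [5] performs the backup only on a nonempty set $B\subseteq M$. For each $\nu\in B$, it keeps the nodes of an assignment into $X_\tau^+$ that is within β of the best at $\nu$. We allow this search to omit from the sum in (2) a set of joint histories of probability at most $\hat\mu$. Individual histories left unassigned receive arbitrary kept nodes. The merge and the stopping test are unchanged.

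Three further quantities enter the bound:

- $\hat\beta$ is the largest supremum-norm distance between two hyperplanes of $X_\tau^+$ at the last iteration;
- $\rho=\max R-\min R$ is the range of the rewards;
- $\varepsilon_B=\sup_{\mu\in M}\inf_{\nu\in B}\|\mu-\nu\|_1$ is the density of $B$.

### 4.2 Convergence and Error-bound

**THEOREM 2.** ***H-PI*** *stops after finitely many iterations, with error at most*

$$\frac\varepsilon2+\frac{\beta+\hat\mu\hat\beta}{1-\gamma}+\frac{\rho\,\varepsilon_B}{(1-\gamma)^2}.$$

PROOF. The termination argument did not use (4), so it applies. Consider the last iteration. At $\nu\in B$, a best assignment into $X_\tau^+$ beats the kept one by at most β on the searched histories, and by at most $\hat\mu\hat\beta$ on the rest.

All hyperplane entries lie in one interval of length $\rho/(1-\gamma)$. Subtracting its midpoint in (2) shows that

$$|v_X(\mu)-v_X(\nu)|\le\frac{\rho\,\|\mu-\nu\|_1}{2(1-\gamma)}\qquad\text{for every }X.$$

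Applying this to $X_\tau^+$ and to $Y_\tau$ gives (4) on all of $M$, with $\beta+\hat\mu\hat\beta+\rho\varepsilon_B/(1-\gamma)$ in place of β. Theorem 1 finishes the proof. □

The functions $v_X$ are unchanged when each agent's histories are renamed by a permutation. In Theorem 2, the distance defining $\varepsilon_B$ may therefore be minimized over such renamings.

For comparison, Theorem 2 of [5] asserts for every $B$ the bound

$$\frac\varepsilon2+\mu_B\left(\frac{\beta_B}{1-\gamma}+\frac{\|r\|\,\varepsilon_B}{(1-\gamma)^2}\right).\tag{6}$$

Here $\beta_B$ is the diameter of the set of kept hyperplanes, and $\mu_B$ is the probability, at the worst time step, that execution meets a history ignored in planning.

If $B$ is finite and these definitions are taken literally, (6) has a two-line proof. Sufficiently long histories lie outside the supports of all members of $B$, so $\mu_B=1$ and $\varepsilon_B=2$. Then (6) exceeds $2\|r\|/(1-\gamma)$, which bounds the error of any policy. For general $B$, (6) is false (Section 5.2). Theorem 2 above is thus a corrected statement, with modified parameters and no factor $\mu_B$ on the density term.

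## 5. EXAMPLES

Both examples have one agent. Adding agents with one action and one observation extends them to any $n$.

### 5.1 The Threshold Must Be Scaled

The state $s\in\{-1,1\}$ is initially uniform and never changes. There are $K$ observations, drawn uniformly and independently of everything else. Put $C=3K/\gamma$. The actions *plus*, *minus* and *safe* earn $Cs$, $-Cs$ and $1$.

Let $y$ be "always *plus*" and $z$ be "always *minus*", so that $v^y(s)=-v^z(s)=Cs/(1-\gamma)$. Let $\delta_0$ consist of all policies whose continuations lie in $\{y,z\}$, including $y$ and $z$ themselves. Note that $v^{a,\omega,x}=v^x/K$. Remove $b$-dominated trios with $b=1/K$, in any order, until none remains.

*The nodes $y$ and $z$ stay in every list.* A node $x\ne y$ either starts with an action other than *plus* or has a link to $z$. Hence

$$v^y(1)-v^x(1)\ge\min\{C-1,\;2\gamma C/K\}>1.$$

So (5) fails for $y$ at $s=1$, whatever the mixture. The same holds for $z$ at $s=-1$.

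*Every other node is removed.* Its hyperplane has the form $m+cs$, with $m\in\{0,1\}$ and $|c|\le C/(1-\gamma)$. Some mixture of $y$ and $z$ has hyperplane $cs$, and it satisfies (5) because $m/K\le b$.

All lists end as $\{y,z\}$, so the backup reproduces $\delta_0$ and the algorithm stops with zero residual. The belief is always uniform. The returned graph therefore has initial value $1$, whereas the optimal policy, "always *safe*", has value $1/(1-\gamma)$. The error is

$$\frac{\gamma}{1-\gamma}=\frac{\gamma|\Omega|\,b}{1-\gamma}.$$

If the threshold $b$ is identified with β, the bound fails whenever $\gamma K>1$ and $\varepsilon$ is small. For $\gamma=0.9$, $K=2$ and $\varepsilon=1$, the error is $9$ and the claimed bound is $5.5$. The factor $|\Omega|$ is lost in [5] between its inequalities (3) and (4), where the test is summed over observations.

The whole elimination above is a single pass, so Lemma 1 gives (4) with $\beta=\gamma|\Omega|b$. The error is then exactly $\beta/(1-\gamma)$. Consequently, neither the factor $\gamma|\Omega|$ in Lemma 1 nor the factor $1/(1-\gamma)$ in Theorem 1 can be reduced.

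### 5.2 Covering the Executed Histories Is Not Enough

There is one observation, an initial state $0$ and an absorbing state $1$. In state $0$, action *stay* earns $1$ and remains there, while *go* earns $0$ and moves to state $1$. In state $1$, *stay* earns $0$ and *go* earns $2/\gamma$.

Let $\delta_0$ be "always *stay*", let $\beta=0$, and let $B$ consist of all distributions along the trajectory of $\delta_0$. At each of them, the backup compares *stay*, worth $1/(1-\gamma)$, with *go* followed by $\delta_0$, worth $0$. So **H-PI** returns $\delta_0$.

Every history met in execution was considered in planning. Hence $\mu_B=0$, and (6) equals $\varepsilon/2$. But "always *go*" is worth $2/(1-\gamma)$, so the error is at least $1/(1-\gamma)$, however small $\varepsilon$ is.

## 6. CONCLUSION

The guarantee $\varepsilon/2+\beta/(1-\gamma)$ for β-**PI** follows from exchanging the continuation of an arbitrary policy for nodes of the current graph, and termination follows from counting truncated policies. The guarantee holds for every backup with error at most β. This includes trio elimination, provided its thresholds sum to at most $\beta/(\gamma|\Omega|)$. Like [5], we have taken the stopping test as given and have not studied the cost of evaluating it.

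## 7. REFERENCES

[1] C. Amato, A. Carlin, and S. Zilberstein. Bounded dynamic programming for decentralized POMDPs. In *AAMAS Workshop on Multi-Agent Sequential Decision Making in Uncertain Domains*, 2007.

[2] D. S. Bernstein, C. Amato, E. A. Hansen, and S. Zilberstein. Policy iteration for decentralized control of Markov decision processes. *JAIR*, 34:89–132, 2009.

[3] J. S. Dibangoye, C. Amato, O. Buffet, and F. Charpillet. Optimally solving Dec-POMDPs as continuous-state MDPs. *JAIR*, 55:443–497, 2016.

[4] J. S. Dibangoye, O. Buffet, and F. Charpillet. Error-bounded approximations for infinite-horizon discounted decentralized POMDPs. In *ECML PKDD*, 2014.

[5] J. S. Dibangoye, A.-I. Mouaddib, and B. Chaib-draa. Toward error-bounded algorithms for infinite-horizon DEC-POMDPs. In *AAMAS*, 2011.

[6] Z. Feng and E. A. Hansen. Approximate planning for factored POMDPs. In *European Conference on Planning*, 2001.

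[7] E. A. Hansen. Solving POMDPs by searching in policy space. In *UAI*, 1998.

[8] J. Pineau, G. Gordon, and S. Thrun. Point-based value iteration: An anytime algorithm for POMDPs. In *IJCAI*, 2003.

[9] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[10] R. J. Williams and L. C. Baird. Tight performance bounds on greedy policies based on imperfect value functions. Technical report, Northeastern University, 1993.
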